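# COMPOSITE-STEP FILTER METHODS WITHOUT A SWITCHING CONDITION: GENERIC CONVERGENCE FOR EQUALITY CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence proofs for filter SQP methods add to the filter a sufficient decrease test on the objective, usually activated by a switching condition. We study a composite-step trust-region method for $m$ equality constraints in $n$ variables that has neither. A trial point is accepted exactly when it passes the slanting filter, and every iterate enters the filter. We assume bounded iterates and a restoration phase that succeeds, with short steps near the feasible set. "Almost every" refers to polynomial perturbations.

With exact Hessians and exact subproblem solutions, we prove that for almost every smooth problem the whole sequence converges to a KKT point, from every starting point. For fixed regular analytic constraints with $d=n-m\ge2$, the same holds for almost every maximal radius and almost every objective if and only if the feasible set contains no $(2d-3)$-parameter family of straight lines. This includes all such constraints with a compact feasible set. With arbitrary bounded Hessian approximations, a KKT limit point is guaranteed for almost all constraints if and only if $m>n/2$.

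*Key words:* Filter methods, Switching condition, Composite-step methods, Equality constraints, Tangent chords, Generic convergence.

## 1. Introduction

The subject of this paper is the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth ($C^\infty$) and $1\le m<n$. We write $d=n-m$, $g=\nabla f$ and $M=c^{-1}(0)$, and $A$ denotes the Jacobian of $c$. Norms are Euclidean.

The constraints are *regular* if $A$ has rank $m$ on $M$. Then $M$ is a $d$-dimensional manifold with tangent spaces $T_x=\ker A(x)$. Wherever $A$ has rank $m$, put

$$A^+=A^T(AA^T)^{-1},\quad P=I-A^+A,\quad \lambda=-(A^+)^Tg,\quad W=\nabla^2f+\sum_i\lambda_i\nabla^2c_i .$$

A point $x\in M$ is a *KKT point* if $P(x)g(x)=0$. It is *nondegenerate* if the quadratic form $W(x)$ is nonsingular on $T_x$. A subscript $k$ denotes evaluation at the iterate $x_k$.

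### 1.1. Composite-Step Like Methods

Composite-step methods go back to Vardi [17] and to Byrd and Omojokun [14]. We use the normal component $v_k=-A_k^+c_k$. The tangential component $h$ solves, exactly or approximately,

$$\text{minimize } q_k(h)=(g_k+B_kv_k)^Th+\tfrac12h^TB_kh\quad\text{subject to } A_kh=0,\ \ \|h\|\le\Delta, \tag{1.2}$$

where $B_k$ is symmetric. As in [5], a restoration phase is called when the normal component is too long for the radius $\Delta$.

### 1.2. Filter Technique

Fletcher and Leyffer [6] proposed to judge a trial point by comparing it with stored pairs $(p_j,f_j)$ of constraint violations and objective values. With the slanting envelope of [2, 7], a point $x$ is *acceptable* if, for every stored pair,

$$\|c(x)\|\le\beta p_j\quad\text{or}\quad f(x)+\gamma\|c(x)\|\le f_j . \tag{1.3}$$

Here $0<\beta<1$ and $\gamma>0$.

The basic algorithm of [6] stores every accepted point, and it came without a convergence proof. The proofs of Fletcher, Leyffer and Toint [7], Fletcher et al. [5], and Wächter and Biegler [18] use a second mechanism. A *switching condition* compares the predicted decrease of $f$ with the infeasibility. When it holds, the step must decrease $f$ sufficiently and the filter is not enlarged. This design remains standard [16, 19].

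Gonzaga, Karas and Vanti [9] and Karas, Oening and Ribeiro [12] impose sufficient decrease through a hypothesis on the step. Nie [13], whose paper is our starting point, stores every accepted trial point, but tests each tangential step by the ratio of actual to predicted decrease of $f$.

The reason for these tests is that (1.3) accepts any sequence whose infeasibility falls geometrically, whatever happens to $f$. We ask when the filter alone nevertheless forces the SQP iterates to a KKT point. To our knowledge, this has not been determined before. For bounded runs with a successful restoration phase (Assumption 1), we prove the following.

* With exact Hessians and exact solutions of (1.2), the iterates converge to a KKT point for almost every pair $(f,c)$ and every starting point (Theorem 1).
* With arbitrary bounded $B_k$ and $m>n/2$, there is a KKT limit point for almost every $c$ and every $f$. This fails whenever $m\le n/2$ (Theorem 2).
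* For the exact method and fixed regular analytic constraints with $d\ge2$, the only obstruction to convergence for generic $f$ and generic maximal radius is a $(2d-3)$-parameter family of lines in $M$ (Theorem 3).

Section 2 explains the idea and states the algorithm. Section 3 contains the convergence analysis. Examples and remarks follow in Section 4.

## 2. Motivation

If every iterate enters the filter, the infeasibility tends to zero along the whole sequence. Each SQP step also satisfies the linearized constraints. A step that stays long in the limit must therefore leave $M$ along a tangent line and land on $M$ again. Since the radius can at most double in one iteration, a long step is preceded by many others of the same kind.

We show that such repeated coincidences are generically impossible. The steps then tend to zero, and short steps decrease $f$ away from KKT points without being tested. Thus the curvature of the feasible set does the work of the switching condition.

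**Definition 1.** A *tangent chord* is an ordered pair $(x,y)$ of distinct points of $M$ with $A(x)(y-x)=0$. It is *bitangent* if $(y,x)$ is also a tangent chord. A *chain of length $\ell$* is a sequence $y_0,\dots,y_\ell$ in which each $(y_i,y_{i+1})$ is a tangent chord. We write $w_i=y_{i+1}-y_i$. The chain is *simple* if $y_0,\dots,y_{\ell-1}$ are distinct, and *closed* if $y_\ell=y_0$.

A chain of length $N$ is either simple or contains a simple closed chain of length $\ell$ with $2\le\ell<N$.

**Definition 2.** For $d\ge2$, the manifold $M$ is *highly ruled* if the straight lines contained in $M$ include a $(2d-3)$-dimensional submanifold of the space of all lines in $\mathbb R^n$.

Affine subspaces, cylinders over curves and the one-sheeted hyperboloid are highly ruled. Compact manifolds contain no lines and so are not.

**Algorithm 1.** *Composite-Step Filter Algorithm without Switching*

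*Step 0.* Choose $x_0$, $\bar\Delta>0$, $\beta\in(0,1)$ and $\gamma>0$. Let $p_0=\|c_0\|$ if $c_0\neq0$, and $p_0=1$ otherwise. Store $(p_0,f_0)$. Set $k=0$ and $\Delta=\bar\Delta$.

*Step 1.* If $\operatorname{rank}A_k<m$ or $\|v_k\|>\Delta$, go to Step 4.

*Step 2.* Compute $h$ from (1.2) and set $x^+=x_k+v_k+h$.

*Step 3.* If $x^+$ is acceptable, go to Step 5. Otherwise halve $\Delta$ and go to Step 1.

*Step 4 (restoration).* Find an acceptable point $x^+$ with $\|c(x^+)\|\le\Delta^2$.

*Step 5.* Set $x_{k+1}=x^+$, $s_k=x_{k+1}-x_k$ and $\Delta_k=\Delta$. Let $p_{k+1}=\|c_{k+1}\|$ if $c_{k+1}\ne0$, and $p_{k+1}=\beta\min_{j\le k}p_j$ otherwise. Store $(p_{k+1},f_{k+1})$. Replace $\Delta$ by $\min\{2\Delta,\bar\Delta\}$, increase $k$, and go to Step 1.

The convention for exactly feasible points keeps every $p_j$ positive. Since $c(x^+)=O(\Delta^2)$ in Step 2, the loop formed by Steps 1–3 is therefore finite. All radii belong to $\mathcal R=\{2^{-j}\bar\Delta: j=0,1,\dots\}$, and

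$$\|c_k\|\le p_k,\qquad\text{and for all } j<k:\quad p_k\le\beta p_j\ \text{ or }\ f_k+\gamma p_k\le f_j. \tag{2.1}$$

We omit a stopping test and allow zero steps. A run is called *exact* if $B_k=W(x_k)$ and $h$ is always a global minimizer of (1.2).

## 3. The Convergence of the Algorithm

A run is *admissible* if it satisfies the following conditions.

**Assumption 1.**

(1) The iterates lie in a closed ball $K$.

(2) Step 4 always succeeds. Along any sequence of restoration iterations with $c_k\to0$, we have $s_k\to0$.

(3) The matrices $B_k$ are bounded. For some $\kappa>0$, every computed $h$ satisfies $q_k(h)\le-\kappa\hat\chi_k\min\{\hat\chi_k,\Delta\}$, where $\hat\chi_k=\|P_k(g_k+B_kv_k)\|$.

For regular constraints, the iteration $x\mapsto x-A^+(x)c(x)$ provides a restoration phase near $M\cap K$ with $\|s_k\|=O(\|c_k\|)$. Condition (3) is the usual Cauchy decrease of the model. For exact runs with regular constraints it is automatic, because Lemma 1 does not use it and $W$ is continuous near $M\cap K$.

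In Lemmas 1–4, $c$ is regular and the run is admissible. The first lemma is known [2, 7, 13], and we include its short proof.

**Lemma 1.** $p_k\to0$.

*Proof.* Let $a>0$. If $j<k$ and both $p_j$ and $p_k$ lie in $(\beta a,a]$, then (2.1) gives $f_k\le f_j-\gamma\beta a$. As $f$ is bounded on $K$, only finitely many $p_k$ lie in this interval. The sequence $p_k$ is bounded, and finitely many such intervals cover $[\epsilon,\sup_kp_k]$ for each $\epsilon>0$. ∎

Hence all limit points lie on $M$. For large $k$, the matrix $A_k$ has rank $m$ and $\|v_k\|=O(\|c_k\|)$. Put $\chi_k=\|P_kg_k\|$. We also use the filter slack of [9],

$$\tau_k=\min\big(\{1\}\cup\{p_j: j<k,\ f_j<f_k\}\big).$$

**Lemma 2.** *For each $\epsilon>0$ there is $\delta>0$ with the following property. If $k$ is large and $\chi_k\ge\epsilon$, then iteration $k$ does not use restoration, and*

$$\Delta_k\ge\min\{\Delta_{k-1},\delta\sqrt{\tau_k}\},\qquad \|s_k\|\ge\delta\Delta_k, \tag{3.1}$$

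$$f_{k+1}\le f_k-\delta\|s_k\|\quad\text{if }\Delta_k\le\delta. \tag{3.2}$$

*Proof.* For large $k$ we have $\hat\chi_k\ge\epsilon/2$. A trial step from Step 2 has length at most $2\Delta$ and satisfies the linearized constraints. By Taylor's theorem and Assumption 1(3), there is $C\ge1$ such that $\|c(x^+)\|\le C\Delta^2$ for all trial points and, for the indices considered and $\Delta\le\epsilon/2$,

$$f(x^+)+\gamma\|c(x^+)\|\le f_k-\tfrac12\kappa\epsilon\Delta+C(\|c_k\|+\Delta^2).$$

Choose $\delta_1\in(0,\epsilon/2]$ with $C\delta_1\le\kappa\epsilon/8$ and $C\delta_1^2\le\beta$. Put

$$a_k=\min\{\Delta_{k-1},\tfrac12\delta_1\sqrt{\tau_k}\}.$$

Whether or not iteration $k-1$ used restoration, $\|c_k\|\le C\Delta_{k-1}^2$. By (2.1) and Lemma 1, also $\|c_k\|\le\tau_k$ for large $k$. Therefore $\|c_k\|/a_k=O(\|c_k\|^{1/2})\to0$. So, for large $k$, every $\Delta\ge a_k$ satisfies $\|v_k\|\le\Delta$ and $C\|c_k\|\le\kappa\epsilon\Delta/8$. It follows that

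$$f(x^+)+\gamma\|c(x^+)\|\le f_k-\tfrac14\kappa\epsilon\Delta\qquad\text{for } a_k\le\Delta\le\delta_1. \tag{3.3}$$

Suppose that $a_k\le\Delta\le\delta_1\sqrt{\tau_k}$. By (3.3), $x^+$ passes (1.3) for every pair with $f_j\ge f_k$. It passes for the other pairs because $\|c(x^+)\|\le\beta\tau_k$. Thus a radius $\Delta\ge a_k$ can be rejected only if $\Delta>\delta_1\sqrt{\tau_k}$, and then $\Delta/2\ge a_k$.

The first trial radius is at least $\Delta_{k-1}\ge a_k$, so all trial radii are at least $a_k$. Restoration is therefore not called, and $\Delta_k\ge a_k$. Inequality (3.2) follows from (3.3) and $\|s_k\|\le2\Delta_k$.

Finally, $|q_k(h)|\le C'\|h\|$ for a constant $C'$. Hence the accepted $h$ satisfies $C'\|h\|\ge\frac12\kappa\epsilon\min\{\epsilon/2,\Delta_k\}$. Since $v_k\perp h$ and $\Delta_k\le\bar\Delta$, this gives the second inequality of (3.1). ∎

**Lemma 3.** *If $s_k\to0$, then every limit point is a KKT point. If in addition all KKT points are nondegenerate, then $x_k$ converges.*

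*Proof.* By Lemma 2, for each $\epsilon>0$ there is $\delta>0$ such that

$$f_{k+1}\le f_k-\delta\|s_k\|\qquad\text{for all large $k$ with }\chi_k\ge\epsilon. \tag{3.4}$$

First, $\liminf\chi_k=0$. Otherwise $f_k$ is nonincreasing from some index $k_1$ on. Then $\tau_k\ge\min\{1,p_0,\dots,p_{k_1}\}>0$ for $k\ge k_1$. By (3.1), $\Delta_k$ and $\|s_k\|$ are bounded away from zero, a contradiction.

Second, $f_k$ converges. By Sard's theorem, the values of $f$ at the KKT points in $K$ form a compact null set. If $f_k$ does not converge, there is an interval $[a,b]\subset(\liminf f_k,\limsup f_k)$, with $a<b$, that avoids this set. By compactness, $\chi_k$ is bounded away from zero for large $k$ with $f_k\in[a,b]$. By (3.4) and $f_{k+1}-f_k\to0$, the inequality $f_k\le b$ then implies $f_{k+1}\le b$ for large $k$. This contradicts $\liminf f_k<b<\limsup f_k$.

Now let $\bar x$ be a limit point that is not a KKT point. Choose a ball about $\bar x$, of radius $r$, on which $\|Pg\|\ge\epsilon>0$. The iterates enter the concentric ball of radius $r/2$ infinitely often. After each entry they eventually leave the larger ball, since $\liminf\chi_k=0$. By (3.4), each late passage of this kind decreases $f$ by at least $\delta r/2$. This contradicts the convergence of $f_k$.

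The limit set of a bounded sequence with $s_k\to0$ is connected. Nondegenerate KKT points are isolated, so the last assertion follows. ∎

We next describe what remains of the long steps in the limit. A *marking* of length $\ell$ is a set $J\subset\{0,\dots,\ell-1\}$ together with radii $\rho_i\in\mathcal R$ for $i\in J$. There are countably many markings. A chain *fits* the marking if $\|w_i\|=\rho_i$ for $i\in J$. It is a *model chain* if it fits some marking and there are real numbers $\mu_i$, with $\mu_i=0$ for $i\notin J$, such that

$$P(y_i)\big(g(y_i)+W(y_i)w_i+\mu_iw_i\big)=0,\qquad 0\le i<\ell. \tag{3.5}$$

**Lemma 4.** *Let $N\ge1$.*

*(a) If no limit point is a KKT point, then $K$ contains a chain of length $N$.*

*(b) Let the run be exact and let all KKT points be nondegenerate. If $x_k$ does not converge to a KKT point, then $K$ contains a model chain of length $N$.*

*Proof.* In both cases Lemma 3 gives $\eta>0$ and a subsequence on which $\|s_k\|\ge\eta$. By Assumption 1(2), its late iterations do not use restoration. So $\Delta_k\ge\eta/2$, and the radius rule gives $\Delta_{k-i}\ge2^{-i-1}\eta$.

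A late restoration iteration $j$ has $\Delta_j<\|v_j\|$, and $v_j\to0$. Hence, for large $k$ in the subsequence, none of the iterations $k-N+1,\dots,k$ uses restoration.

Pass to a further subsequence on which $x_{k-N+1+i}\to y_i$ for $0\le i\le N$, and $\Delta_{k-N+1+i}=\rho_i\in\mathcal R$ is constant for $0\le i<N$. Then $y_i\in M$, $A(y_i)w_i=0$ and $w_{N-1}\neq0$.

In case (a), $\liminf\chi_k>0$. So (3.1) shows that every $w_i$ is nonzero.

In case (b), $w_i$ is a global minimizer of

$$g(y_i)^Tw+\tfrac12w^TW(y_i)w\quad\text{on}\quad\{w\in T_{y_i}:\|w\|\le\rho_i\}.$$

Indeed, the normal components tend to zero, and every competitor $w$ is the limit of the feasible points $P_{k-N+1+i}\,w$ of (1.2). The optimality conditions give (3.5) with $J=\{i:\|w_i\|=\rho_i\}$.

If some $w_i=0$, then $y_i$ is a KKT point at which $W$ is positive semidefinite on the tangent space. By nondegeneracy it is positive definite there. Then $w_{i+1}=\dots=w_{N-1}=0$, a contradiction. ∎

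We exclude chains by a dimension count in the spirit of multijet transversality [8]. Genericity is expressed through finite-dimensional perturbations, as in [11]. Fix an integer $r\ge9n$, and let $\mathcal P$ be the space of real polynomials on $\mathbb R^n$ of degree at most $r$, with Lebesgue measure. We use two standard facts.

**(F1)** The values, gradients and Hessians of $u\in\mathcal P$ can be prescribed independently at $\ell\le3n$ distinct points. To treat one point, multiply a quadratic by the cubes of $\ell-1$ affine functions, each vanishing at one of the other points and not at the chosen one.

**(F2)** For almost every $a\in\mathbb R^m$, the constraints $c+a$ are regular. If $c$ is regular, then for almost every $b\in\mathbb R^n$ all KKT points of $f+b^Tx$ are nondegenerate [10, Chapter 1, §7]. By Fubini's theorem, both statements hold for almost all perturbations with components in $\mathcal P$.

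**Lemma 5.** *Let $X$ be a smooth manifold with $\dim X<q$, and let $U$ be a finite-dimensional vector space. Let $\Psi$ be a smooth map from an open subset of $X\times U$ to $\mathbb R^q$ whose partial derivative with respect to $U$ is onto at every zero. Then the projection of $\Psi^{-1}(0)$ to $U$ is a null set.*

*Proof.* The zero set is a manifold of dimension $\dim X+\dim U-q<\dim U$. ∎

When Lemma 5 is applied to (3.5), we replace $P(y_i)$ by $Z_i^T$, where $Z_i$ is a basis matrix of $\ker A(y_i)$ depending smoothly on $A(y_i)$. Such bases exist locally, and countably many local choices suffice.

**Theorem 1.** *Let $1\le m<n$, let $f^0$ and $c^0$ be smooth, and let $\bar\Delta>0$. For almost every $(u,u')\in\mathcal P\times\mathcal P^m$, every admissible exact run for $f=f^0+u$, $c=c^0+u'$ converges to a KKT point.*

*Proof.* By (F2) we may assume that $c$ is regular and all KKT points are nondegenerate. Put $N=n+1$. By Lemma 4(b), it suffices to exclude simple model chains of length $\ell=N$ and simple closed model chains of length $2\le\ell<N$.

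Fix one of these types and a marking. On the open set where every $A(y_i)$, $i<\ell$, has rank $m$, consider the equations

$$\Psi_i=\Big(c(y_i),\ \ A(y_i)w_i,\ \ Z_i^T\big(g(y_i)+W(y_i)w_i+\mu_iw_i\big)\Big)=0,\qquad 0\le i<\ell.$$

Their number is $q=\ell(2m+d)=\ell(n+m)$.

The derivative with respect to $(u,u')$ is onto. By (F1), the points can be treated separately. Varying the value of $u'$ at $y_i$ changes only the first block, and does so arbitrarily. Varying its Jacobian leaves the first block fixed and changes the second arbitrarily, since $w_i\ne0$. Varying the gradient of $u$ within $\ker A(y_i)$ leaves $\lambda(y_i)$ and $W(y_i)$ fixed. It therefore changes only the third block, and does so arbitrarily.

For a simple chain of length $N$, take as unknowns $y_0$, the vectors $w_i$, and the numbers $\mu_i$ with $i\in J$. For $i\in J$ the vector $w_i$ ranges over a sphere. Each step thus contributes $n$ dimensions, and

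$$\dim X=(N+1)n<N(n+m).$$

For a closed chain, $w_{\ell-1}$ is determined by the other steps, and we ignore any condition on its length. Then

$$\dim X\le\ell n+1<\ell(n+m),$$

because $\ell\ge2$. Lemma 5 applies in each of these countably many cases. ∎

The next theorem allows any bounded matrices, such as bounded quasi-Newton approximations, and inexact tangential components.

**Theorem 2.** *(a) Let $m>n/2$ and let $c^0$ be smooth. For almost every $u'\in\mathcal P^m$, the constraints $c=c^0+u'$ have the following property: for every smooth $f$ and every $\bar\Delta$, each admissible run has a KKT limit point.*

*(b) Let $m\le n/2$ and $\bar\Delta>2$. There is a problem such that it, and every problem sufficiently close to it in $C^2$ on the ball $\|x\|\le2$, has an admissible run without a KKT limit point.*

*Proof.* (a) Repeat the previous proof with only the first two blocks of $\Psi_i$ and without markings. Now $q=2m\ell\ge(n+1)\ell$. The unknowns have dimension $(N+1)n$ for a simple chain of length $N=n+1$, and $\ell n$ for a closed chain. Both are less than $q$. So for almost every $u'$ the constraints are regular and there is no chain of length $N$. Lemma 4(a) gives the result.

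(b) Write $x=(t,z)\in\mathbb R^d\times\mathbb R^m$, where $d\ge m$. Take $f=\|x\|^2/2$ and the constraint functions

$$z_1-(t_1^2-1)^2,\qquad z_i-(t_1^2-1)t_i\quad(2\le i\le m).$$

Put $a=(-e_1,0)$, $b=(e_1,0)$ and $w=b-a$. Then $A(a)=A(b)=[0\ \ I]$, and $(a,b)$ is a zero of

$$(x,y)\mapsto\big(c(x),\ c(y),\ A(x)(y-x),\ A(y)(y-x)\big).$$

The derivative of this map at $(a,b)$ sends $(\xi,\eta)$ to

$$\big(\xi_z,\ \ \eta_z,\ \ c''(a)[w,\xi]+\eta_z-\xi_z,\ \ c''(b)[w,\eta]+\eta_z-\xi_z\big).$$

Both $c''(a)[w,\cdot]$ and $c''(b)[w,\cdot]$ are nonsingular diagonal maps in the variables $t_1,\dots,t_m$. So the derivative is onto.

Every nearby problem therefore has a bitangent chord $(x,y)$ near $(a,b)$. It satisfies $\|y-x\|<\bar\Delta$, $g(x)^T(y-x)<0$ and $g(y)^T(x-y)<0$. The last two inequalities show that $x$ and $y$ are not KKT points. They also give positive definite matrices $B$, $B'$ with $B(y-x)=-g(x)$ and $B'(x-y)=-g(y)$.

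Start at $x$, use $B$ and $B'$ alternately, and solve (1.2) exactly. The trial points are $y,x,y,\dots$. They are feasible, hence acceptable. ∎

Constraints often have a structure that a perturbation would destroy. We therefore now fix $c$ and perturb only $f$. In Lemmas 6 and 7, $c$ is regular and real analytic on $\mathbb R^n$, $d\ge2$, $M$ is not highly ruled, and $K$ is a closed ball.

The sets below are definable in the o-minimal structure of globally subanalytic sets. We need two properties of such sets [1, 3, 4]. Each is a finite union of connected analytic manifolds. If $\pi$ is a definable map, then the set $Y_j$ of points whose fibre has dimension $j$ is definable, and $\dim\pi^{-1}(Y_j)=\dim Y_j+j$. In particular, dimensions can be bounded by choosing one point after another.

**Lemma 6.** *The tangent chords in $K$ with a given first point form a set of dimension at most $d-1$. The bitangent chords in $K$ form a set of dimension at most $2d-2$.*

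*Proof.* If the analytic map $c$ vanished on an open part of $x+T_x$, then $M$ would contain this whole $d$-plane and would be highly ruled. This proves the first assertion.

Suppose that the bitangent chords contain a manifold $\Gamma$ of dimension $2d-1$. At $(x,y)\in\Gamma$, its tangent space is a hyperplane in $T_x\times T_y$. The vector $w=y-x$ belongs to both $T_x$ and $T_y$. So this hyperplane meets the plane spanned by $(w,0)$ and $(0,w)$ nontrivially.

On some open part of $\Gamma$ the intersection has constant dimension. After shrinking this part, we obtain a smooth nonvanishing tangent vector field of the form $(\alpha w,\alpha'w)$. Along its integral curves,

$$\dot x=\alpha w,\qquad\dot y=\alpha'w,\qquad\dot w=(\alpha'-\alpha)w.$$

The direction of $w$ is constant. Thus $x$ and $y$ stay on one line, and at least one of them moves. A segment of this line lies in $M$, and by analyticity so does the whole line.

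Hence every pair in an open part of $\Gamma$ spans a line contained in $M$. The map from pairs of distinct points to lines has a derivative with two-dimensional kernel, so its rank on $\Gamma$ is at least $2d-3$. Therefore $M$ is highly ruled, a contradiction. ∎

By Lemma 6, all tangent chords in $K$ form a set of dimension at most $2d-1$. Apply the fibre formula to the length of a chord. For all but finitely many $\rho>0$, we obtain

$$\begin{aligned}&\dim\{\text{tangent chords in $K$ of length }\rho\}\le2d-2,\\ &\dim\{\text{bitangent chords in $K$ of length }\rho\}\le2d-3.\end{aligned} \tag{3.6}$$

**Lemma 7.** *Suppose that (3.6) holds for all $\rho\in\mathcal R$. Fix a marking. Let $Y$ be the set of chains in $K$ of length $\ell=3d+3$ that fit it, or the set of closed chains in $K$ of a given length $\ell\ge2$ that fit it. Then*

$$\dim Y+|J|<\ell d. \tag{3.7}$$

*Proof.* For $x\in M\cap K$, let $S_\rho(x)=\{x+w:w\in T_x,\ \|w\|=\rho\}$. This is a round sphere of dimension $d-1\ge1$. For $\rho,\rho'\in\mathcal R$ define

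$$\Sigma_\rho=\{x:\dim(S_\rho(x)\cap M\cap K)=d-1\},\qquad E_{\rho,\rho'}=\{x:\dim(S_\rho(x)\cap\Sigma_{\rho'})=d-1\}.$$

By (3.6), $\dim\Sigma_\rho\le d-1$.

The set $E_{\rho,\rho'}$ is finite. To see this, split $\Sigma_{\rho'}$ into finitely many connected analytic manifolds. If $x\in E_{\rho,\rho'}$, then $S_\rho(x)$ contains an open part of a piece of dimension $d-1$. By analyticity it contains the whole piece. That piece is open in the sphere, and so determines its centre $x$.

*Chains of length $3d+3$.* Divide the steps into $d+1$ consecutive triples. Given $y_i$, the points $(y_{i+1},y_{i+2},y_{i+3})$ of a triple range over a set of dimension at most $3(d-1)$. If all three steps are marked, this bound drops by one, as the following cases show.

* If $y_{i+2}\notin\Sigma_{\rho_{i+2}}$, then $y_{i+3}$ contributes at most $d-2$.
* If $y_{i+2}\in\Sigma_{\rho_{i+2}}$ and $y_{i+1}\notin E_{\rho_{i+1},\rho_{i+2}}$, then $y_{i+2}$ contributes at most $d-2$.
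* If $y_{i+1}\in E_{\rho_{i+1},\rho_{i+2}}$, then $y_{i+1}$ contributes $0\le d-2$.

So every triple, fully marked or not, adds at most $3d-1$ to $\dim Y+|J|$. Including $y_0$, the total is at most $d+(d+1)(3d-1)=\ell d-1$.

*Closed chains.* Only $y_0,\dots,y_{\ell-1}$ have to be chosen, and we may renumber them cyclically.

If $J=\emptyset$, then $\dim Y\le d+(\ell-1)(d-1)<\ell d$.

If $0<|J|<\ell$, begin with a marked step. By (3.6),

$$\dim Y\le(2d-2)+(\ell-2)(d-1)=\ell(d-1),$$

which gives (3.7).

If $|J|=\ell$, we must show that $\dim Y\le\ell(d-1)-1$. For $\ell=2$ this is the second bound of (3.6). Let $\ell\ge3$. On the part of $Y$ where some $y_i\notin\Sigma_{\rho_i}$, renumber so that $i=1$. This part has dimension at most

$$(2d-2)+(d-2)+(\ell-3)(d-1)=\ell(d-1)-1.$$

On the remaining part, $y_0\in\Sigma_{\rho_0}$ and $y_1\in S_{\rho_0}(y_0)\cap\Sigma_{\rho_1}$. The pairs $(y_0,y_1)$ with $y_0\notin E_{\rho_0,\rho_1}$ have dimension at most $2d-3$. Those with $y_0\in E_{\rho_0,\rho_1}$ have dimension at most $d-1\le2d-3$. The other $\ell-2$ points add at most $d-1$ each, which gives the same bound. ∎

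**Theorem 3.** *Let $c$ be regular and real analytic on $\mathbb R^n$, let $d\ge2$, and let $f^0$ be smooth.*

*(a) Suppose that $M$ is not highly ruled, as is the case when $M$ is compact. Then for every $\bar\Delta$ outside a countable set depending only on $c$, and for almost every $u\in\mathcal P$, every admissible exact run for $f=f^0+u$ converges to a KKT point.*

*(b) Suppose that $M$ is highly ruled. Then for all $(u,\bar\Delta)$ in a nonempty open set, some admissible exact run for $f=f^0+u$ alternates between two feasible points that are not KKT points.*

*Proof.* (a) It suffices to consider balls $K$ of integer radius about the origin. Outside a countable set of values of $\bar\Delta$, (3.6) holds for all these balls and all $\rho\in\mathcal R$. Fix such a value. By (F2) and Lemma 4(b), it suffices to exclude simple model chains of length $3d+3$ and shorter simple closed model chains.

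Fix $K$, the type of chain and a marking. Split the simple chains in the corresponding set $Y$ into finitely many manifolds $Y'$. Regard (3.5) as $q=\ell d$ equations on $X\times\mathcal P$, where $X=Y'\times\mathbb R^J$. Since $\ell\le3n$, (F1) applies. As in Theorem 1, varying the tangential gradients of $u$ shows that the derivative with respect to $u$ is onto. Lemma 7 gives $\dim X<q$. Lemma 5 and a countable union finish the proof.

(b) Let $\Lambda$ be the manifold of ordered pairs of distinct points lying on a common line of the family in Definition 2. It has dimension $2d-1$. Fix $(a,b)\in\Lambda$ and put $w=b-a$. The tangent space $V$ of $\Lambda$ at $(a,b)$ is a hyperplane of $T_a\times T_b$ containing $(w,0)$.

For $(x,y)\in\Lambda$ near $(a,b)$, choose smooth basis matrices $U_1$ of $T_x\cap(y-x)^\perp$ and $U_2$ of $T_y\cap(y-x)^\perp$. Define a map into $\mathbb R^{2d-1}$ by

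$$\Phi(x,y)=\Big(U_1^T\big(g(x)+W(x)(y-x)\big),\ \ U_2^T\big(g(y)+W(y)(x-y)\big),\ \ \|y-x\|-\bar\Delta\Big).$$

Since $r\ge7$, the derivatives of $f$ up to order three at $a$ and $b$ can be prescribed through $u$. Take

$$\bar\Delta=\|w\|,\qquad g(a)=-2w,\qquad g(b)=2w,\qquad\nabla^2f(a)=\nabla^2f(b)=I.$$

Then $\lambda=0$ and $W=I$ at both points, and $\Phi(a,b)=0$. We choose the third derivatives so that $D\Phi(a,b)$ is nonsingular.

There are $\xi_0\in T_a$ and $\eta_0\in T_b$ with $w^T\xi_0=w^T\eta_0=1$ and $(\xi_0,\eta_0)\notin V$. Otherwise $V$ would equal the hyperplane $\{w^T\xi=w^T\eta\}$, which does not contain $(w,0)$. Let $S_a$ and $S_b$ be the orthogonal projectors onto $\xi_0^\perp$ and $\eta_0^\perp$. Prescribe

$$\nabla^3f(a)[w,\cdot,\cdot]=\sigma S_a,\qquad\nabla^3f(b)[w,\cdot,\cdot]=-\sigma S_b .$$

This is possible because every quadratic form is the derivative along $w$ of a cubic form.

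Then $\det D\Phi(a,b)$ is a polynomial in $\sigma$. Its coefficient of $\sigma^{2d-2}$ is the determinant of the map

$$(\xi,\eta)\mapsto\big(U_1^TS_a\xi,\ \ U_2^TS_b\eta,\ \ w^T(\eta-\xi)/\|w\|\big),\qquad(\xi,\eta)\in V.$$

Let $(\xi,\eta)$ be in the kernel. The vector $S_a\xi$ lies in $T_a$, so it is a multiple of $w$. It is also orthogonal to $\xi_0$, so it is zero. Thus $\xi=\alpha\xi_0$, and similarly $\eta=\alpha'\eta_0$. The last component gives $\alpha=\alpha'$, and $(\xi_0,\eta_0)\notin V$ gives $\alpha=0$. Hence $D\Phi(a,b)$ is nonsingular for large $\sigma$.

Fix such a $\sigma$. By the implicit function theorem, $\Phi$ has a zero $(x,y)$ near $(a,b)$ for all nearby $(u,\bar\Delta)$. At this zero, $W(x)$ is positive definite, $\|y-x\|=\bar\Delta$, and

$$P(x)\big(g(x)+W(x)(y-x)\big)=-\mu(y-x)$$

with $\mu$ near $1$. So $y-x$ is the unique global solution of (1.2) at $x$ with radius $\bar\Delta$. In the same way, $x-y$ is the solution at $y$.

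Both points are feasible, hence acceptable, and the run started at $x$ alternates between them. Their projected gradients are near $-2w$ and $2w$, so neither is a KKT point. ∎

## 4. Examples and Remarks

The cycles in Theorems 2(b) and 3(b) consist of exactly feasible points. The first example shows that failure can also occur with infeasible iterates, from an open set of starting points.

**Example 1.** Let $x=(t,z)\in\mathbb R^2$, $c=e^z-1$, $f=F(t)$ and $\bar\Delta>2$, where

$$F'(t)=\tfrac18(23t-10t^3+3t^5),\qquad F''(t)=1+\tfrac{15}8(t^2-1)^2 .$$

The only KKT point is the origin. Near $(\pm1,0)$, the exact trial point is

$$t^+=t-F'(t)/F''(t),\qquad z^+=z-1+e^{-z}.$$

This map exchanges $(1,0)$ and $(-1,0)$, and its derivative vanishes at both points. For $z>0$ we have $0<z^+<z^2/2$. Hence a run started sufficiently near $(1,0)$ with $z_0>0$ passes the first inequality of (1.3) at every step and approaches the cycle.

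Small perturbations of $f$ preserve the attracting cycle and leave the recursion for $z$ unchanged, so the failure persists. By Theorem 1, almost every joint perturbation of $f$ and $c$, however small, removes it.

**Example 2.** The exceptional objectives in Theorem 3(a) do exist. Let $x=(t,z)\in\mathbb R^d\times\mathbb R$ and $c=z-(\|t\|^2-1)^2$, so that $M$ contains no line. Take $f=F(t_1)+\frac12\sum_{i\ge2}t_i^2$. For every $\bar\Delta>2$, the exact run started at $(e_1,0)$ alternates between the non-KKT points $(e_1,0)$ and $(-e_1,0)$.

Some feasible sets need no genericity. The proof of Lemma 4 with $N=1$ produces a tangent chord whenever $s_k$ does not tend to zero. If $c$ is regular and $M$ has no tangent chord, Lemma 3 therefore shows that every limit point of every admissible run is a KKT point, for every smooth $f$ and all bounded $B_k$. This covers strictly convex hypersurfaces. It also covers the orthogonality constraints $X^TX=I$, since $(X+H)^T(X+H)=I+H^TH$ for tangent $H$.

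The obstruction in Theorem 3 is very restrictive. By a theorem of B. Segre (see [15]), an irreducible complex projective variety of dimension $d$ with a $(2d-3)$-dimensional family of lines is a linear space, a quadric, or a one-parameter union of $(d-1)$-planes. Our proofs do not use this classification.

The results are asymptotic and give no bound on the number of iterations. They use the fact that the radius grows by a bounded factor, so they do not cover methods that reset it at every iteration, as in [7]. Inequality constraints, local rates, and specific quasi-Newton updates when $m\le n/2$ are not treated here.

## References

[1] E. Bierstone and P.D. Milman, Semianalytic and subanalytic sets, *Publ. Math. IHÉS*, **67** (1988), 5–42.

[2] C.M. Chin and R. Fletcher, On the global convergence of an SLP-filter algorithm that takes EQP steps, *Math. Prog.*, **96** (2003), 161–177.

[3] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

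[4] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.*, **84** (1996), 497–540.

[5] R. Fletcher, N.I.M. Gould, S. Leyffer, Ph.L. Toint and A. Wächter, Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming, *SIAM J. Optim.*, **13** (2002), 635–659.

[6] R. Fletcher and S. Leyffer, Nonlinear programming without a penalty function, *Math. Prog.*, **91** (2002), 239–269.

[7] R. Fletcher, S. Leyffer and Ph.L. Toint, On the global convergence of a filter-SQP algorithm, *SIAM J. Optim.*, **13** (2002), 44–59.

[8] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.

[9] C.C. Gonzaga, E. Karas and M. Vanti, A globally convergent filter method for nonlinear programming, *SIAM J. Optim.*, **14** (2003), 646–669.

[10] V. Guillemin and A. Pollack, *Differential Topology*, Prentice-Hall, 1974.

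[11] B.R. Hunt, T. Sauer and J.A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.*, **27** (1992), 217–238.

[12] E.W. Karas, A.P. Oening and A.A. Ribeiro, Global convergence of slanting filter methods for nonlinear programming, *Appl. Math. Comput.*, **200** (2008), 486–500.

[13] P.-Y. Nie, Composite-step like filter methods for equality constraint problems, *J. Comput. Math.*, **21** (2003), 613–624.

[14] E.O. Omojokun, *Trust Region Algorithms for Optimization with Nonlinear Equality and Inequality Constraints*, PhD thesis, University of Colorado, Boulder, 1989.

[15] E. Rogora, Varieties with many lines, *Manuscripta Math.*, **82** (1994), 207–226.

[16] C. Vanaret and S. Leyffer, Implementing a unified solver for nonlinearly constrained optimization, arXiv:2406.13454.

[17] A. Vardi, A trust region algorithm for equality constrained minimization: convergence properties and implementation, *SIAM J. Numer. Anal.*, **22** (1985), 575–591.

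[18] A. Wächter and L.T. Biegler, Line search filter methods for nonlinear programming: motivation and global convergence, *SIAM J. Optim.*, **16** (2005), 1–31.

[19] M. Xu and I. Shames, Global convergence of a line-search filter differential dynamic programming method, arXiv:2606.01487.
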